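# A Sharp Trade-Off Between Sparsity and Accuracy in Unit-Sum Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the accuracy of $\ell_0\ell_1$-regularized unit-sum regression limits its sparsity, for an arbitrary fixed design with $m$ variables and i.i.d. Gaussian noise. Let $\rho$ be one plus the prediction risk in units of the noise variance, and let $N$ be the expected number of non-zero weights of the sparsest solution. We prove that the ideal risk of subset regression is at most $C\sqrt{\rho(\rho+N)}$ and that $N\le C\rho\log(e+m/\rho)$, where $C$ is an absolute constant. Both bounds are attained up to constants. We also show that the largest possible improvement of $\ell_0\ell_1$-regularization over both of its components is a factor of exact order $\log(e+m/\rho)$. The upper bounds extend to global minimizers with Lasso, SCAD and MCP penalties. They rest on a dimension-free convexity inequality for the maximal correlation of a random vector with a Gaussian vector.

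## 1 Introduction

Regression weights that sum to one describe portfolios, forecast combinations and synthetic controls. In each case one would like to predict well with few non-zero weights. For a $t$-vector $y$ and a $t\times m$ matrix $X$, Koning and Bekker (2019) propose to solve

$$
\min_\beta \|y-X\beta\|^2\quad\text{s.t.}\quad \sum_{i=1}^m\beta_i=1,\quad \|\beta\|_0\le k,\quad \|\beta\|_1\le 1+2s. \tag{1}
$$

Here $k$ limits the number of positions and $s$ limits the total short position. We denote a solution by $\hat\beta_{k,s}$. The cases $s=\infty$ and $k=m$ are $\ell_0$-regularization and $\ell_1$-regularization.

In their simulations, the combination predicts better than $\ell_0$-regularization and is much sparser than $\ell_1$-regularization. Related experiments for ordinary regression are reported by Bertsimas et al. (2016), Hastie et al. (2017) and Mazumder et al. (2017). They raise two questions. How much accuracy can shrinkage add to subset selection? And how many non-zero weights does this accuracy cost?

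The closest theoretical work is that of Mazumder et al. (2017), who compare upper bounds for the three methods and exhibit settings in which shrinkage helps. Rigollet and Tsybakov (2011) show that a method of $\ell_0$ type attains the usual upper bounds for the Lasso. Neither result limits how well shrinkage can do on a given problem, because that requires a lower bound on its risk at every signal.

For orthogonal designs, such lower bounds underlie maxiset theory (Cohen et al., 2001) and the risk ratios of Johnson et al. (2015). For general designs, Bellec (2018) gives lower bounds for convex penalties in terms of the tuning parameter and the compatibility constant. Problem (1) is not convex, and we look for a bound in terms of sparse approximation alone.

We assume

$$
y=\mu+\sigma g,\qquad g\sim N(0,\mathbf I_t),
$$

and put no conditions on $X$ or $\mu$. The loss of $\beta$ is $L(\beta)=\|X\beta-\mu\|^2/\sigma^2$, and the risk of (1) is $R(k,s)=EL(\hat\beta_{k,s})$. The letters $C$ and $c$ denote positive absolute constants, which we do not optimize, and $\asymp$ denotes equality up to such constants. We write

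$$
\psi(x)=x\log(e+m/x),\qquad \psi(0)=0.
$$

This function is increasing and concave, and $\psi(x)\ge x$.

For a given estimator, let $\rho$ be one plus its risk and let $N$ be its expected number of non-zero weights, with ties broken in favor of sparsity. Let $A(k)$ be the smallest loss of a feasible vector with at most $k$ non-zero weights. Following Donoho and Johnstone (1994) and Foster and George (1994), define the *ideal risk* as

$$
R^*=\min_{k\ge1}\{k+A(k)\}.
$$

It is at least the risk of least squares on the best fixed subset. We obtain the following answers.

- Every solution of (1) satisfies $(R^*)^2\le C\rho(\rho+N)$. So an estimator with $\rho=R^*/f$, for a large factor $f$, holds at least $cfR^*$ non-zero weights on average. This bound contains no logarithm and does not involve $m$, $t$ or the conditioning of $X$.
- We have $N\le C\psi(\rho)$. Hence $f$ is at most of order $\sqrt{\log(e+m/\rho)}$, and this order is attained.
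- Tuned $\ell_0$-regularization has risk at most $C\psi(\rho)$. On some designs its risk is of this order, while tuned $\ell_1$-regularization has risk at least $cm$.

The paper makes four contributions. [1] We prove a convexity inequality for Gaussian couplings, which yields risk lower bounds for non-convex least squares. [2] We derive the trade-off above for a class of regularizers that contains (1), the Lasso, SCAD and MCP. [3] We find the exact order of the largest gain from combining $\ell_0$- and $\ell_1$-regularization, and extend the upper bound to finite tuning grids and nearly optimal solutions. [4] We bound the accuracy lost when an $\ell_1$-regularized portfolio is made sparser under the same short-sale limit.

Section 2 treats an orthogonal design that turns out to be extremal. Section 3 establishes the trade-off in general. Section 4 compares the three methods, and Section 5 turns to index tracking. The longer proofs are collected in the Appendix.

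## 2 Orthogonal Design

Koning and Bekker (2019) examine the sparsity of $\ell_1$-regularization when the design is orthogonal and all true weights are equal. We start by quantifying that case.

**Proposition 1.** *Let $X=\mathbf I_m$, $\mu=(1/m,\dots,1/m)'$ and $1\le r\le m/30$. There is a noise level with $\sigma^{-2}\asymp r\psi(r)$ at which $\hat\beta_{m,0}$ satisfies*

$$
\rho\le Cr,\qquad N\ge c\psi(r),\qquad R^*\ge 1/\sigma .
$$

*Every unit-sum vector with at most $k$ non-zero weights has loss at least $\sigma^{-2}(1/k-1/m)$.*

Thus $\ell_1$-regularization can improve on the ideal risk by a factor of order $\sqrt{\log(e+m/r)}$. Its number of non-zero weights exceeds $R^*$ by a factor of the same order. We will see that no design offers a better exchange.

## 3 General Case

### 3.1 Cells and Regularizers

The *cell* of $\beta$ consists of the vectors obtained by moving weight among its long positions and among its short positions:

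$$
\mathcal F(\beta)=\Big\{b:\ b_i\beta_i\ge0,\ \ b_i=0\text{ if }\beta_i=0,\ \ \sum_i b_i=\sum_i\beta_i,\ \ \|b\|_1=\|\beta\|_1\Big\}.
$$

Let $P:\mathbb R^m\to[0,\infty]$ be lower semicontinuous and not identically infinite. We call $P$ *cell-concave* if it is finite and concave on $\mathcal F(\beta)$ whenever $P(\beta)<\infty$. A vector is *feasible* if $P$ is finite there.

The function that is zero on the constraint set of (1) and infinite elsewhere is cell-concave. So are sign restrictions, penalties $\sum_ip_i(|\beta_i|)$ with concave non-decreasing $p_i\ge0$, and sums of these. This covers the $\ell_q$ penalties for $0\le q\le1$, SCAD and MCP, with or without a unit-sum restriction.

We consider

$$
\hat\beta\in\arg\min_\beta\ \tfrac12\|y-X\beta\|^2+P(\beta). \tag{2}
$$

Throughout, we assume that the minimum is attained for every $y$ and every positive multiple of $P$, as it is in (1). Among the minimizers we take one with the fewest non-zero weights. This can be done measurably, since the pairs of data and minimizers form a closed set.

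**Theorem 1.** *Let $P$ be cell-concave, $\rho=1+EL(\hat\beta)$ and $N=E\|\hat\beta\|_0$. For every $X$, $\mu$ and $\sigma>0$,*

$$
A(k)\le C\rho\Big(1+\frac Nk\Big)\quad\text{for all }k\ge C\rho, \tag{3}
$$

*and*

$$
(R^*)^2\le C\rho(\rho+N),\qquad N\le C\psi(\rho). \tag{4}
$$

In the setting of Proposition 1, the inequalities (4) force $\rho\asymp r$, $N\asymp\psi(r)$ and $(R^*)^2\asymp\rho N$. So both are attained at every risk level $1\le r\le m/30$. Inequality (3) is attained there for $k\le\min(N,m/2)$.

Some restriction on $P$ is needed. In the same example, the unit-sum restriction together with $\|\beta\|^2\le1/m$ gives $\rho=1$ and $N=m$, while $R^*$ can be of order $m$.

To prove the theorem, we show that an accurate estimator must select a cell that is thin in all but about $\rho$ directions. We then show that a point in such a cell is close to a sparse point. By rescaling, we set $\sigma=1$ in the rest of this section.

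### 3.2 An Inequality for Gaussian Couplings

For a random vector $v$, write $\|v\|_E^2=E\|v\|^2$ and define

$$
W(v)=\sup E\,v'g,
$$

where the supremum is over all couplings of $v$ with a standard Gaussian vector $g$. We call $h$ *sub-Gaussian* if $Ee^{x'h}\le e^{\|x\|^2/2}$ for all $x$.

**Proposition 2.** *Let $a$ and $h$ be square-integrable random vectors in $\mathbb R^t$, with arbitrary dependence. If $h$ is sub-Gaussian, then*

$$
W(a+h)+W(a-h)-2W(a)\ \ge\ \tfrac1{32}\|h\|_E^2-65\|a\|_E^2 .
$$

The functional $W$ goes back to Fernique. Liu (2025) determines it up to constant factors by a rate-distortion integral, and the case $a=0$ follows from his comparison theorem with a different constant. Estimates up to constant factors do not control the second difference above, because $W(a)$ can be much larger than $\|h\|_E^2$. Our proof uses rate-distortion descriptions, as Liu does, and Gaussian posteriors, as Zadik (2026) does. It combines them with the drift construction of Föllmer (1985).

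### 3.3 The Effective Dimension of the Selected Cell

Let $a=X\hat\beta-\mu$, and define the finite convex function

$$
\varphi(g)=\max_\beta\big\{g'(X\beta-\mu)-\tfrac12\|X\beta-\mu\|^2-P(\beta)\big\}.
$$

The maximum is attained at $\hat\beta$, and $\varphi(g)\le\|g\|^2/2$. The vector $a$ is a subgradient of $\varphi$ at $g$, so $a=\nabla\varphi(g)$ almost surely.

Suppose that $\hat\beta\pm v\in\mathcal F(\hat\beta)$, and let $h=Xv$. The concave function $\lambda\mapsto P(\hat\beta+\lambda v)$ has a supergradient at $0$. Optimality of $\hat\beta$ against small $\lambda$ of both signs shows that this supergradient equals $(g-a)'h$. Hence $P(\hat\beta+v)\le P(\hat\beta)+(g-a)'h$. Using $\hat\beta+v$ as a candidate at any other noise vector $\tilde g$ gives

$$
\varphi(\tilde g)\ \ge\ \varphi(g)+(a+h)'(\tilde g-g)-\tfrac12\|h\|^2. \tag{5}
$$

We measure the room for such moves by the effective dimension

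$$
d(\beta)=\operatorname{tr}\big[Z'Z(\mathbf I+Z'Z)^{-1}\big],
$$

where $Z$ has columns $z_i=\beta_ix_i$ for $\beta_i\ne0$, and $x_i$ is the $i$th column of $X$. The next lemma adapts the edge walk of Lovett and Meka (2015).

**Lemma 1.** *For every $\beta$ there is a random $v$ with $\beta\pm v\in\mathcal F(\beta)$ such that $h=Xv$ is sub-Gaussian and $E\|h\|^2\ge d(\beta)/2-2$.*

For $\rho\ge1$, call an event $G$ determined by $y$ *$\rho$-good* if

$$
\Pr(G)\ge e^{-\rho}\quad\text{and}\quad E[L(\hat\beta)\mid G]\le\rho.
$$

The whole sample space is $\rho$-good for $\rho=1+EL(\hat\beta)$.

We work conditionally on a $\rho$-good event $G$. Let $\nu$ be the conditional law of $g$, and define $W_\nu$ like $W$, with $\nu$ in place of the Gaussian law. Given $g$, draw $h$ from Lemma 1 applied to $\hat\beta$. As a mixture of sub-Gaussian vectors, $h$ is sub-Gaussian.

If $\tilde g$ has law $\nu$, then $E\varphi(\tilde g)=E\varphi(g)$. For $0<\lambda\le1$, inequality (5) therefore gives

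$$
W_\nu(a\pm\lambda h)\le E(a\pm\lambda h)'g+\tfrac12\lambda^2\|h\|_E^2.
$$

Adding the two versions yields

$$
W_\nu(a+\lambda h)+W_\nu(a-\lambda h)-2W_\nu(a)\le\lambda^2\|h\|_E^2 .
$$

The relative entropy of $\nu$ with respect to $N(0,\mathbf I)$ is $-\log\Pr(G)\le\rho$. By the transportation inequality of Talagrand (1996), the two laws can be coupled at mean squared distance at most $2\rho$. So $|W_\nu(v)-W(v)|\le\sqrt{2\rho}\,\|v\|_E$ for every $v$. Applying Proposition 2 to $a/\lambda$ and $h$, we obtain

$$
\frac{\lambda}{32}\|h\|_E^2-\frac{65\rho}{\lambda}\ \le\ \lambda^2\|h\|_E^2+\sqrt{2\rho}\,\big(4\sqrt\rho+2\lambda\|h\|_E\big).
$$

With $\lambda=1/64$ this implies $\|h\|_E^2\le C\rho$. Together with Lemma 1, we have proved the following.

**Proposition 3.** *If $P$ is cell-concave and $G$ is $\rho$-good, then $E[d(\hat\beta)\mid G]\le C\rho$.*

### 3.4 The Number of Non-Zero Weights

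For $S\subseteq\{1,\dots,m\}$, let $\Pi_S$ be the projection onto the span of $\mu$ and the columns in $S$. Define

$$
\Gamma=\max_S\big\{\|\Pi_Sg\|^2-16\psi(|S|)\big\}.
$$

Since $\binom mk\le e^{2\psi(k)}$ and $Ee^{\|\Pi_Sg\|^2/4}\le2^{(|S|+1)/2}$, we have

$$
Ee^{\Gamma/4}\le\sqrt2\sum_{k\ge0}(\sqrt2e^{-2})^k\le2.
$$

Jensen's inequality then gives, for $\rho$-good $G$,

$$
E\Gamma\le3,\qquad E[\Gamma\mid G]\le7\rho. \tag{6}
$$

Let $\mathcal V$ be the space of vectors $v$ supported on the support of $\hat\beta$ that satisfy $\sum_iv_i=\sum_i\operatorname{sign}(\hat\beta_i)v_i=0$. We claim that $X$ is injective on $\mathcal V$. Otherwise, scale a null vector $v\in\mathcal V$ so that $\max_i|v_i/\hat\beta_i|=1$ over the support. The concave function $P(\hat\beta+\lambda v)$ on $[-1,1]$ has a minimum at $0$, so it is constant. One endpoint is then a minimizer with fewer non-zero weights, which is a contradiction.

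Hence the projection $\Pi$ onto $X\mathcal V$ has rank at least $\|\hat\beta\|_0-2$. For small $x$, inequality (5) with $h=\Pi x$ gives

$$
\varphi(g+x)\ge\varphi(g)+a'x+\tfrac12\|\Pi x\|^2.
$$

We use two facts on convex functions (Ambrosio et al., 2008, Section 5.5). First, $\varphi$ has a second-order expansion almost everywhere, with a Hessian $H$ that is also the derivative of $\nabla\varphi$. Second, the area formula for the injective map $g\mapsto g+\nabla\varphi(g)$ gives $\int f(g+a)\det(\mathbf I+H)\,dg\le\int f$ for all measurable $f\ge0$.

The last display shows that $H\succeq\Pi$. Taking $f$ to be the Gaussian density, we find

$$
E\Big[2^{\|\hat\beta\|_0-2}\exp\big(-g'a-\tfrac12\|a\|^2\big)\Big]\le1.
$$

Let $N_G=E[\|\hat\beta\|_0\mid G]$. Restricting this expectation to $G$ and using Jensen's inequality gives

$$
(N_G-2)\log2\ \le\ \tfrac32\rho+E[g'a\mid G]\ \le\ \tfrac32\rho+\sqrt{\rho\,(16\psi(N_G)+7\rho)}.
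$$

The second step uses $a=\Pi_Sa$ for the support $S$ of $\hat\beta$, the Cauchy–Schwarz inequality, concavity of $\psi$ and (6). If $N_G\ge\rho$, then $\rho\psi(N_G)\le N_G\psi(\rho)$, so $N_G\le C\rho+C\sqrt{N_G\psi(\rho)}$. In either case we reach the next bound.

**Proposition 4.** *If $P$ is cell-concave and $G$ is $\rho$-good, then $N_G\le C\psi(\rho)$.*

For the Lasso, Bickel et al. (2009) bound the model size by the loss when the penalty is large enough, with a factor that depends on the largest eigenvalue of $X'X$. Proposition 4 has neither restriction.

### 3.5 Sparse Points in a Cell

The last ingredient is deterministic. Without the restriction to the cell, bounds of this type follow from the relation between determinantal sampling and ridge regression (Dereziński and Mahoney, 2021).

**Lemma 2.** *If $k\ge2d(\beta)+4$, then some $b\in\mathcal F(\beta)$ satisfies $\|b\|_0\le k$ and*

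$$
\|X(b-\beta)\|^2\le\frac{4\,(d(\beta)+2)\,\|\beta\|_0}{k}.
$$

Let $G$ be $\rho$-good. By Markov's inequality and Proposition 3, some outcome in $G$ has

$$
L(\hat\beta)\le4\rho,\qquad d(\hat\beta)\le C\rho,\qquad \|\hat\beta\|_0\le4N_G.
$$

Apply Lemma 2 at this outcome. The resulting $b$ is feasible because $P$ is cell-concave, and $L(b)\le2L(\hat\beta)+2\|X(b-\hat\beta)\|^2$.

**Proposition 5.** *If $P$ is cell-concave and $G$ is $\rho$-good, then $A(k)\le C\rho(1+N_G/k)$ for all $k\ge C\rho$.*

Taking $G$ to be the whole sample space proves (3). The choice $k=\lceil C\sqrt{\rho(\rho+N)}\rceil$ gives the first inequality in (4), and Proposition 4 gives the second. This completes the proof of Theorem 1.

## 4 Comparison of the Three Methods

### 4.1 The Largest Gain from Shrinkage

Let $\hat k$ minimize $\|y-X\hat\beta_{k,\infty}\|^2+32\sigma^2\psi(k)$. This is a criterion of the kind studied by Birgé and Massart (2001).

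**Theorem 2.** *Consider cell-concave regularizers that enforce the unit-sum restriction. Let $\rho\ge1$ satisfy one of the following conditions.*

*(a) For one such regularizer, $EL(\hat\beta)\le\rho$.*

*(b) There are $M$ such regularizers and a measurable $\tilde\beta(y)$ that, for every $y$, comes within $\rho\sigma^2$ of the minimum of (2) for at least one of them. Moreover, $\Pr(L(\tilde\beta)\le\rho)\ge Me^{-\rho}$.*

*Then $R(k,\infty)\le C\psi(\rho)$ for some $k\le C\rho$, and $EL(\hat\beta_{\hat k,\infty})\le C\psi(\rho)$. The same holds if the unit-sum restriction is dropped from the regularizers and from (1).*

Condition (b) allows any choice from a tuning grid, even one made with knowledge of $\mu$. It also allows a mixed-integer solver to stop at an optimality gap of $\rho\sigma^2$. It does not cover arbitrary local minimizers.

*Proof.* Set $\sigma=1$. Under (a), Propositions 4 and 5 give a unit-sum vector $b$ and a number $k\le\min(m,C\rho)$ such that $\|b\|_0\le k$ and $L(b)\le C\psi(\rho)$.

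Under (b), there is one regularizer $P$ for which $\tilde\beta$ is nearly optimal and has loss at most $\rho$ on an event of probability at least $e^{-\rho}$. Let $\beta^\circ$ minimize the objective of (2) plus $L(\beta)$. On that event, $L(\beta^\circ)\le2\rho$. Up to a term that does not involve $\beta$, the modified objective equals

$$
3\big\{\tfrac12\|\mu+g/3-X\beta\|^2+P(\beta)/3\big\}.
$$

So $\beta^\circ$ is an exact solution of (2) with regularizer $P/3$ at noise level $1/3$. The event is $18\rho$-good for this problem, and we obtain $b$ and $k$ as before.

The remaining step is a standard oracle inequality. Let $a=X\hat\beta_{j,\infty}-\mu$, where $j=k$ or $j=\hat k$. Comparison with $b$ gives

$$
\|a\|^2\le L(b)+2g'a-2g'(Xb-\mu)+32\psi(k)-32\psi(j).
$$

We also have $2g'a\le\frac12\|a\|^2+32\psi(j)+2\Gamma$. By (6),

$$
E\|a\|^2\le2L(b)+64\psi(k)+12, \tag{7}
$$

which is at most $C\psi(\rho)$. The argument is unchanged without the unit-sum restriction. ∎

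### 4.2 A Design on Which the Gain Is Attained

**Proposition 6.** *For all integers $r\ge1$ and $m\ge30r$ there is a design with columns of equal length, and a mean $\mu=X\beta^*$ with $\beta^*$ non-negative, unit-sum and $(4r+1)$-sparse, such that*

$$
R(4r+1,0)\le72r,\qquad \min_kR(k,\infty)\ge c\psi(r),\qquad \inf_{s\ge0}R(m,s)\ge cm.
$$

Theorem 2 is therefore sharp at every such risk level. In particular, for $m\ge30$,

$$
\sup_{t,X,\mu,\sigma}\ \frac{\min\{\min_kR(k,\infty),\ \inf_sR(m,s)\}}{1+\inf_{k,s}R(k,s)}\ \asymp\ \log m .
$$

The two restrictions in (1) play very different roles. Removing the $\ell_1$-restriction costs at most a logarithmic factor. Removing the $\ell_0$-restriction can cost a factor of order $m$.

### 4.3 Random Designs

The simulations of Koning and Bekker (2019) use $\mu=X\beta^*$, where $X$ has independent $N(0,\Sigma)$ rows and is independent of $g$. Their relative risk is proportional to

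$$
\tilde L(\beta)=t(\beta-\beta^*)'\Sigma(\beta-\beta^*)/\sigma^2.
$$

The upper bound carries over to this measure when the sample is large enough.

**Proposition 7.** *Let $\Sigma$ and $\beta^*$ be arbitrary, and let $P$ be a non-random cell-concave regularizer that enforces the unit-sum restriction. Suppose that $\Pr(\tilde L(\hat\beta)\le\rho)\ge1/2$, where $1\le\rho\le ct/\log^2(e+m)$. Then, for some $k\le C\rho$, we have $\tilde L(\hat\beta_{k,\infty})\le C\psi(\rho)$ with probability at least $0.99$.*

We make no claim about out-of-sample loss for larger $\rho$.

## 5 Application: Index Tracking

We return to a fixed design. Let $y$ contain the returns of an index and let $X$ contain the returns of its constituents. Suppose the short-sale limit $s$ is given, and the $\ell_1$-regularized portfolio holds more assets than the investor wants.

**Theorem 3.** *Let $\rho=1+R(m,s)$ and $N=E\|\hat\beta_{m,s}\|_0$. For every $X$ and $\mu$ and every $k$ with $C\rho\le k\le m$,*

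$$
L(\hat\beta_{k,s})\le C\rho\Big(1+\frac Nk\Big)
$$

*with probability at least $0.99$.*

*Proof.* Set $\sigma=1$ and write $\hat\beta=\hat\beta_{m,s}$. By Proposition 3 and Markov's inequality, with probability at least $0.99$ we have $L(\hat\beta)\le C\rho$, $d(\hat\beta)\le C\rho$ and $\|\hat\beta\|_0\le CN$.

On this event, take $b$ from Lemma 2. It is feasible for (1). The points $\hat\beta+\lambda(b-\hat\beta)$ lie in $\mathcal F(\hat\beta)$ for small $\lambda$ of both signs, so $y-X\hat\beta$ is orthogonal to $X(b-\hat\beta)$. Moreover, $X\hat\beta$ is the projection of $y$ onto a convex set that contains $X\hat\beta_{k,s}$. Hence

$$
\|X(\hat\beta_{k,s}-\hat\beta)\|^2\le\|y-X\hat\beta_{k,s}\|^2-\|y-X\hat\beta\|^2\le\|X(b-\hat\beta)\|^2\le C\rho N/k.
$$

The triangle inequality finishes the proof. ∎

So keeping a fraction $k/N\le1$ of the positions gives a loss of order at most $\rho N/k$, provided that $C\rho$ positions remain. No further factor is paid for the search over subsets. For the equally weighted index of Proposition 1, every portfolio with $k\le m/2$ assets has loss at least $c\rho N/k$. The dependence on $N/k$ therefore cannot be improved.

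## 6 Appendix

**Proof of Proposition 1.** Let $\xi\sim N(0,1)$. Since $E(\xi-1)_+/2>1/30$, we can choose $\tau\ge1$ with $mE(\xi-\tau)_+=2\tau r$. Gaussian tail bounds give $\tau^2\asymp\log(e+m/r)$. Put $B=\tau r$ and $\sigma=1/B$. Then $B^2\asymp r\psi(r)$ and $B\le m$.

The solution satisfies $B\hat\beta_i=(g_i-\theta)_+$, where $\theta$ makes these terms sum to $B$. Integration by parts gives

$$
\tau E(\xi-\tau)_+^2\le E\xi(\xi-\tau)_+^2=2E(\xi-\tau)_+,
$$

so $\sum_iE(g_i-\tau)_+^2\le4r$.

If $\theta<\tau$, then $\sum_i(g_i-\tau)_+\le B$, which is half of its mean. A sum of independent non-negative variables with total second moment $Q$ falls $x$ below its mean with probability at most $e^{-x^2/(2Q)}$. So $\Pr(\theta<\tau)\le e^{-B/8}$, and

$$
B^2E\|\hat\beta\|^2\le4r+B^2e^{-B/8}\le Cr.
$$

Every unit-sum $b$ has $L(b)=B^2(\|b\|^2-1/m)$ and $\|b\|^2\ge1/\|b\|_0$. This gives $\rho\le Cr$ and the last claim. By Jensen's inequality, it also gives $N\ge cB^2/r\ge c\psi(r)$. Finally, $k+A(k)\ge2B-B^2/m\ge B$ for all $k$. ∎

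**Proof of Proposition 2.** Fix any standard Gaussian $g$ that is jointly distributed with $(a,h)$, and put

$$
\Delta=W(a+h)+W(a-h)-2Ea'g\ \ge0.
$$

It suffices to prove the stated lower bound for $\Delta$. Write $V=(a,h)$ and $\omega=(a,h,g)$, and let $I(\cdot\,;\cdot)$ denote mutual information. We extend the probability space when needed.

*Step 1: successive descriptions.* Fix $\varepsilon>0$. Let $p_j=4^{1-j}$ and $\varepsilon_j=2^{-j}\varepsilon$, and let $z_{-1}$ be constant. For $j\ge0$, consider

$$
J_j(z)=\|E[V\mid z]\|_E^2-p_jI(\omega;z)
$$

over all finite-valued random variables $z$ that determine $z_{j-1}$. Choose $z_j$ within $\varepsilon_j$ of the supremum and with $J_j(z_j)\ge J_j(z_{j-1})$. Define

$$
V_j=E[V\mid z_j],\quad h_j=E[h\mid z_j],\quad \delta_j=\|V_j-V_{j-1}\|_E,\quad \eta_j=\|h_j-h_{j-1}\|_E.
$$

By the chain rule for mutual information, the choice of $z_j$ implies

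$$
I(\omega;z_j\mid z_{j-1})\le\delta_j^2/p_j, \tag{A.1}
$$

and, for every finite-valued $\xi$,

$$
\|E[V\mid z_j,\xi]-V_j\|_E^2\le p_jI(\omega;\xi\mid z_j)+\varepsilon_j. \tag{A.2}
$$

Taking $\xi$ to be an arbitrarily fine quantization of $V$ in (A.2) shows that $V_j\to V$ in mean square. A sub-Gaussian vector has mean zero, so

$$
\sum_{j\ge0}\eta_j^2=\|h\|_E^2,\qquad \sum_{j\ge0}\delta_j^2\le\|V\|_E^2.
$$

By the variational formula for relative entropy, $x'E[h\mid z_0]-\|x\|^2/2$ is at most the relative entropy of the conditional law of $h$ with respect to its unconditional law. Taking $x=E[h\mid z_0]$, averaging and using (A.1) gives

$$
\eta_0^2\le2I(h;z_0)\le\tfrac12\|V\|_E^2. \tag{A.3}
$$

*Step 2: making the Gaussian vector independent of $z_j$.* We use the following result (Föllmer, 1985; Lehec, 2013). Let $Y$ be a Brownian bridge from $0$ to a random endpoint $Y_1$ whose law has finite relative entropy $K$ with respect to $N(0,\mathbf I)$. Let

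$$
v_\tau=E\big[(Y_1-Y_\tau)/(1-\tau)\mid Y_{\le\tau}\big].
$$

Then $Y_1-\int_0^1v_\tau\,d\tau$ is standard Gaussian, and $E\int_0^1\|v_\tau\|^2d\tau=2K$.

Let $Y_\tau$ be $\tau g$ plus an independent standard Brownian bridge. Let $v^j_\tau$ and $a^j_\tau$ be the conditional expectations of $(g-Y_\tau)/(1-\tau)$ and of $a$, given $(z_j,Y_{\le\tau})$. Applying the result conditionally on $z_j$ shows that

$$
g_j=g-\int_0^1v^j_\tau\,d\tau
$$

is standard Gaussian and independent of $z_j$. It also gives $\int_0^1\|v_\tau^j\|_E^2\,d\tau=2I(g;z_j)$ and $v^{-1}=0$.

For fixed $\tau$, both $v^j_\tau$ and $a^j_\tau$ are martingales in $j$. Hence, by (A.1),

$$
\int_0^1\|v^j_\tau-v^{j-1}_\tau\|_E^2\,d\tau=2I(g;z_j\mid z_{j-1})\le2\delta_j^2/p_j.
$$

Similarly, the numbers $\alpha_j^2=\int_0^1\|a^j_\tau-a^{j-1}_\tau\|_E^2\,d\tau$ satisfy $\sum_j\alpha_j^2\le\|a\|_E^2$. Orthogonality of martingale increments now gives

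$$
Ea'(g-g_j)=\sum_{i=0}^j\int_0^1E(a^i_\tau-a^{i-1}_\tau)'(v^i_\tau-v^{i-1}_\tau)\,d\tau\le\frac1{\sqrt2}\sum_{i=0}^j2^i\alpha_i\delta_i. \tag{A.4}
$$

*Step 3: correlating it with $h$.* Fix $j\ge1$, and put $b=h_j-h_{j-1}$ and $\kappa=2^{j-3}$, so that $p_{j-1}\kappa^2=1/4$. For a sign $\varsigma\in\{-1,1\}$, let $x=g_j+\varsigma\kappa b$. Draw $\tilde b$ from the conditional law of $b$ given $(x,z_{j-1})$, conditionally independently of everything else.

The triple $(x,z_{j-1},\tilde b)$ has the same law as $(x,z_{j-1},b)$. So $x-\varsigma\kappa\tilde b$ is standard Gaussian, $E[\tilde b\mid z_{j-1}]=0$ and $\|\tilde b\|_E=\eta_j$. By data processing and the independence of $g_j$ and $z_j$,

$$
I(\omega;\tilde b\mid z_{j-1})\le I(x;\tilde b\mid z_{j-1})=I(x;b\mid z_{j-1})\le\tfrac12\kappa^2\eta_j^2.
$$

Inequality (A.2) at level $j-1$, with $\xi=\tilde b$, therefore gives

$$
|E(h+\varsigma a)'\tilde b|\le\sqrt2\,\big(\eta_j^2/8+\varepsilon_{j-1}\big)^{1/2}\eta_j\le\tfrac12\eta_j^2+\sqrt{2\varepsilon_{j-1}}\,\eta_j.
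$$

Using $x-\varsigma\kappa\tilde b$ in the definition of $W$, we have

$$
W(a+\varsigma h)\ge E(a+\varsigma h)'g_j+\kappa E(h+\varsigma a)'(b-\tilde b).
$$

We add these inequalities over the two signs. Since $Eh'b=\eta_j^2$, this yields

$$
\kappa\eta_j^2\le\Delta+2Ea'(g-g_j)+2\kappa\sqrt{2\varepsilon_{j-1}}\,\eta_j.
$$

By (A.4),

$$
\eta_j^2\le2^{3-j}\Delta+8\sqrt2\sum_{i=0}^j2^{i-j}\alpha_i\delta_i+2\sqrt{2\varepsilon_{j-1}}\,\eta_j.
$$

*Step 4: summation.* Sum over $j\ge1$, add (A.3) and apply the Cauchy–Schwarz inequality. This gives

$$
\|h\|_E^2\le\tfrac12\|V\|_E^2+8\Delta+16\sqrt2\,\|a\|_E\|V\|_E+4\sqrt\varepsilon\,\|h\|_E.
$$

Let $\varepsilon\to0$. The cross term is at most $\frac14\|V\|_E^2+512\|a\|_E^2$, and $\|V\|_E^2=\|a\|_E^2+\|h\|_E^2$. So $\frac14\|h\|_E^2\le8\Delta+513\|a\|_E^2$, which implies the claim. ∎

**Proof of Lemma 1.** Write $v_i=\beta_iu_i$ on the support of $\beta$. We need

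$$
|u_i|\le1,\qquad \sum_i\beta_iu_i=\sum_i|\beta_i|u_i=0.
$$

For a subset $J$ of the support, let $H_J=\mathbf I+Z_J'Z_J$. Let $\Pi^J$ be the projection onto the vectors $x\in\mathbb R^J$ for which $H_J^{-1/2}x$ satisfies the two equations, and put $Q_J=H_J^{-1/2}\Pi^JH_J^{-1/2}$. Then $Q_J\preceq\mathbf I$ and $Z_JQ_JZ_J'\preceq\mathbf I$. Moreover,

$$
\operatorname{tr}(Z_JQ_JZ_J')\ge\operatorname{tr}(\mathbf I-H_J^{-1})-2=\sum_{i\in J}z_i'(\mathbf I+Z_JZ_J')^{-1}z_i-2\ge\sum_{i\in J}l_i-2,
$$

where $l_i=z_i'(\mathbf I+ZZ')^{-1}z_i$ and $\sum_il_i=d(\beta)$.

Start at $u(0)=0$. Let $J$ be the set of coordinates that have not yet reached $\pm1$. Move these coordinates as a Brownian motion with covariance $Q_J$, and keep the others fixed. All restrictions on $u$ are preserved.

Since $Eu_i(\tau)^2\le\tau$, coordinate $i$ is still in $J$ at time $\tau$ with probability at least $1-\tau$. So $h=Zu(1)$ satisfies

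$$
E\|h\|^2\ge\int_0^1\big\{(1-\tau)d(\beta)-2\big\}\,d\tau=d(\beta)/2-2.
$$

The martingale $x'Zu(\tau)$ has quadratic variation at most $\|x\|^2$ on $[0,1]$. Hence $h$ is sub-Gaussian. ∎

**Proof of Lemma 2.** Let $D=\|\beta\|_0$, which we may assume to be positive. Put

$$
w_0=\frac{k}{2d(\beta)+4}\ge1,\qquad \gamma=\frac{2D}{w_0k}.
$$

For $T>0$, let $B$ be the matrix $Z$ with the two additional rows $T(\beta_i)_i$ and $T(|\beta_i|)_i$. Let $\zeta=B\mathbf 1$.

For weights $w\in[0,\infty)^D$, put $K=(\mathbf I+B\operatorname{diag}(w)B')^{-1}$. Let $u(w)$ minimize

$$
\|\zeta-Bu\|^2+\sum_iu_i^2/w_i,
$$

where $u_i=0$ if $w_i=0$. The minimum equals $\zeta'K\zeta$, and $u(w)$ is continuous in $w$. Define

$$
\Phi(w)=\zeta'K\zeta+\gamma\operatorname{tr}(\mathbf I-K).
$$

To initialize, solve the ridge problem with all weights equal to $w_0$ under the restriction $u\ge0$. Set $w_i=w_0$ on the support of the solution and $w_i=0$ elsewhere. Then $u_i(w)>0$ whenever $w_i>0$. Comparison with $u=\mathbf 1$ gives $\zeta'K\zeta\le D/w_0$. The two added rows contribute at most $2$ to the trace, so $\operatorname{tr}(\mathbf I-K)\le w_0d(\beta)+2\le k/2$. Thus

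$$
\Phi(w)\le2D/w_0=\gamma k.
$$

Fix $M>w_0$, and suppose that $0<w_i<M$ for some $i$. By the Sherman–Morrison formula, $K$ is an affine function of a monotone scalar function of $w_i$. Hence $\Phi$ is monotone in $w_i$. Move $w_i$ towards $0$ or $M$, in a direction that does not increase $\Phi$. Stop when it arrives, or when some $u_j$ with $w_j>0$ reaches zero. Then set $w_j=0$ for all $j$ with $u_j=0$. This leaves $u$ and $\zeta'K\zeta$ unchanged and does not increase the trace.

After at most $2D$ such steps, $w$ equals $M$ on a set $J$ and zero elsewhere, and $u(w)\ge0$. Let $M\to\infty$ along a sequence on which $J$ is constant. We obtain

$$
\min_{u\ge0}\|\zeta-B_Ju\|^2+\gamma\operatorname{rank}(B_J)\le\gamma k.
$$

By Carathéodory's theorem for cones, there is a $u\ge0$ with $\|u\|_0\le k$ and $\|B(u-\mathbf 1)\|^2\le2D/w_0$.

Finally, let $T\to\infty$. These vectors stay bounded, because $u\ge0$ and $\sum_i|\beta_i|u_i\to\|\beta\|_1$. For a limit point $u$, the vector with $b_i=\beta_iu_i$ lies in $\mathcal F(\beta)$ and has the stated properties. ∎

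**Proof of Proposition 6.** Set $\sigma=1$, $p=8r$, $n=m-p-1$ and $t=p+n$. Let $e_1,\dots,e_p,f_1,\dots,f_n$ be an orthonormal basis. Put $\bar e=\sum_ie_i$ and $\delta=n^{-1/2}$. The columns of $X$ are

$$
0,\qquad Be_i\quad(i\le p),\qquad B(\delta f_j-\bar e)\quad(j\le n).
$$

Let $\mu=\gamma\sum_{i\le4r}e_i$, where $\gamma^2=c_0\log(e+m/r)$ and the constant $c_0$ is chosen below. Take $B\ge4r\gamma+(p+1)n/\delta$. Then $\mu$ is a convex combination of $4r+1$ columns.

The columns are affinely independent, so they lie on a sphere. Subtracting its center from all columns and from $\mu$ makes the columns equally long and does not change problem (1). We may therefore work with the design as written. In each case below, $a$ denotes the fitted vector minus $\mu$.

*Both restrictions.* Suppose a non-negative vector with at most $4r+1$ non-zero weights puts total weight $x$ on the last $n$ columns. Some column $Be_i$ is unused, so $|e_i'a|\ge Bx$. The component of $a$ in the span of the $f_j$ has norm at most $\delta Bx\le\delta\|a\|$. Let $g_e$ and $g_f$ be the two blocks of $g$. Comparison with $\beta^*$ gives

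$$
\|a\|^2\le2g'a\le2\|a\|\big(\|g_e\|+\delta\|g_f\|\big).
$$

Hence $R(4r+1,0)\le8(p+1)\le72r$.

*Only the $\ell_1$-restriction.* By the choice of $B$, the vector $\mu+\sum_j1_{\{f_j'g>0\}}f_j$ is a convex combination of the columns. Comparison with it gives, for every $s\ge0$,

$$
Eg'a\ge n\big(1/\sqrt{2\pi}-1/4\big)\ge n/7.
$$

Since $Eg'a\le\sqrt{tR(m,s)}$ and $n\ge m/2$, we have $R(m,s)\ge m/196$.

*Only the $\ell_0$-restriction.* Suppose first that $k\le3r$. The first $p$ coordinates of the fitted vector share a common value outside at most $3r$ positions. Among the remaining positions, $\mu$ equals $\gamma$ in at least $r$ and zero in at least $r$. So the loss is at least $r\gamma^2/2=c_0\psi(r)/2$.

Now let $k>3r$ and $q=\lfloor\min(k-1,n)/2\rfloor$. Then $q\ge\max(r,k/4)$. Form $q$ disjoint groups of $\lfloor n/q\rfloor\ge2$ indices $j$. In each group, let $j^+$ and $j^-$ maximize and minimize $f_j'g$. Let $\theta$ be the projection of $g$ onto the span of the $q$ vectors $f_{j^+}-f_{j^-}$. This is a unit-sum combination of at most $2q+1\le k$ columns.

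The squared range of $l\ge2$ independent standard normal variables has mean at least $c\log l$. Therefore

$$
E\big[g'\theta-\tfrac12\|\theta\|^2\big]\ge c_1\psi(q)
$$

for an absolute constant $c_1>0$. Choose $c_0=c_1/4$. Since $\theta$ is orthogonal to $\mu$, comparison with $\theta$ gives

$$
Eg'a\ge c_1\psi(q)-2c_0\psi(r)\ge c\psi(k).
$$

On the other hand, (6) gives $Eg'a\le\sqrt{R(k,\infty)(16\psi(k)+3)}$. Hence $R(k,\infty)\ge c\psi(k)\ge c\psi(r)$. ∎

**Proof of Proposition 7.** Let $l=\log(e+m)$. With probability at least $1-2e^{-x^2/2}$, a standard Gaussian $t\times q$ matrix maps every unit vector to a vector whose length is within $\sqrt q+x$ of $\sqrt t$ (Davidson and Szarek, 2001, Theorem II.13). A union bound over supports shows that, with probability at least $0.999$, the design satisfies

$$
\Big|\sqrt{L(\beta)}-\sqrt{\tilde L(\beta)}\Big|\le C\sqrt{\frac{(1+\|\beta\|_0)\,l}{t}}\,\sqrt{\tilde L(\beta)}\qquad\text{for all }\beta. \tag{A.5}
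$$

Hence there is a fixed $X$ that satisfies (A.5) and for which $G=\{\tilde L(\hat\beta)\le\rho\}$ has conditional probability at least $e^{-1}$. For this $X$, put $\rho'=1+E[L(\hat\beta)\mid G]$. Then $G$ is $\rho'$-good, and Proposition 4 gives $N_G\le C\rho'l$. By (A.5),

$$
\rho'\le3\rho+C\rho'\rho\,l^2/t.
$$

So $\rho'\le6\rho$ if the constant $c$ in the statement is small enough.

Propositions 4 and 5 now give a unit-sum vector $b$ with $k\le C\rho$ non-zero weights and $L(b)\le C\psi(\rho)$. For small $c$, inequality (A.5) makes $L$ and $\tilde L$ agree within a factor of $4$ on vectors with at most $k$ non-zero weights. Thus $\tilde L(b)\le C\psi(\rho)$, and this statement does not involve $X$.

For every design that satisfies (A.5), inequality (7) therefore bounds the conditional mean of $\tilde L(\hat\beta_{k,\infty})$ by $C\psi(\rho)$. Markov's inequality completes the proof. ∎
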